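# A Sharp Accuracy–Variance Trade-off for Semi-implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel semi-implicit variational inference (KSIVI) substitutes the score of a Gaussian conditional layer for the unavailable marginal score. The substitute is unbiased but noisy when the layer is narrow, and an accurate approximation may need a narrow layer. We determine how much of this noise is unavoidable. For log-densities on $\mathbb R^d$ with bounded second and third derivatives, the least conditional-score variance compatible with KL error $\varepsilon^2$ is, in the worst case,
$$d^{3/2}\min\{d,\log(1/\varepsilon)\}^{1/2},$$
up to powers of $\log d$ and uniformly over $0\le\varepsilon\le1/10$. In particular, every such target is *exactly* semi-implicit, with variance of sharp order $d^2$. With a constant conditional variance, the cost is instead $\tilde\Theta(d\min\{\sqrt d/\varepsilon,(d/\varepsilon)^{2/3}\})$. Drawing the conditional variance from an exponential law already makes the dependence on $1/\varepsilon$ polylogarithmic. Full covariances, non-Gaussian factorized layers and additional layers cannot improve the optimal rate.

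## 1 Introduction

Variational inference approximates a posterior $p$ by a member of a tractable family. Semi-implicit variational inference (SIVI) enlarges the family by mixing a simple conditional layer over a latent variable (Yin and Zhou, 2018). The usual construction is
$$x=\mu(z)+\sigma(z)\odot\xi,\qquad \xi\sim\mathcal N(0,I).$$
The marginal score of $x$ has no closed form. Score-based versions of SIVI therefore work with the conditional score $-\xi/\sigma(z)$, whose mean given $x$ is the marginal score (Yu and Zhang, 2023). KSIVI combines this identity with the kernel Stein discrepancy (KSD) to obtain unbiased stochastic gradients (Cheng et al., 2024; Yu et al., 2026).

Yu et al. (2026) prove optimization and generalization bounds for KSIVI under the floor $\sigma\ge L^{-1/2}$, where $L$ also bounds the Hessian of $\log p$. Their experiments use a $\sigma$ that does not depend on $z$. Their bounds do not address how well the family approximates $p$. Shrinking $\sigma$ makes the family richer, but the conditional score has variance $\mathbb E\sum_i\sigma_i(z)^{-2}$. This raises a question that appears not to have been asked:

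*Among all semi-implicit distributions within a given distance of the target, how small can the variance of the conditional score be?*

In this paper, we answer it under the smoothness assumption of Yu et al. (2026). With unit smoothness constants and KL error $\varepsilon^2$, the worst-case answers are as follows.

| Conditional layer | Least variance of the conditional score | Sharp up to |
|---|---|---|
| constant $\sigma$ | $d\min\{\sqrt d/\varepsilon,\ (d/\varepsilon)^{2/3}\}$ | powers of $\log(d/\varepsilon)$ |
| latent-dependent $\sigma$ | $d^{3/2}\min\{d,\log(1/\varepsilon)\}^{1/2}$ | powers of $\log d$ |
| latent-dependent $\sigma$, $\varepsilon=0$ | $d^2$ | constants |

The upper bounds use isotropic Gaussian layers and need no convexity, isoperimetry or tail condition. The lower bounds already hold for strongly log-concave targets with condition number at most 3.

## 2 Background

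**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $|\nu|$ for the mass of a nonnegative measure, and $P_t\nu=\nu*\mathcal N(0,tI)$. A density $\nu$ has score $s_\nu=\nabla\log\nu$ and Fisher information $I(\nu)=\mathbb E_\nu\|s_\nu\|^2$. The Fisher divergence is $D_F(q\|p)=\mathbb E_q\|s_q-s_p\|^2$. Constants $c,C,c_1,C_1,\dots$ and those implicit in $\lesssim$ are universal.

### 2.1 Kernel Semi-implicit Variational Inference

Let $q(x)=\mathbb E_z\,q(x|z)$, and let $f=s_p(x)-s_{q(\cdot|z)}(x)$ for a joint draw $(x,z)$. Given a kernel $k$ with vector-valued RKHS $\mathcal H$, KSIVI minimizes
$$\mathrm{KSD}(q\|p)^2=\|f^*\|_{\mathcal H}^2=\mathbb E[k(x,x')\langle f,f'\rangle],\qquad f^*=\mathbb E[k(\cdot,x)f],$$
where primes denote an independent copy. If $k\le B^2$, then $\mathrm{KSD}^2\le B^2D_F$.

Unless stated otherwise, the layer is diagonal Gaussian. We allow any latent distribution and any measurable $\mu,\sigma$, so our lower bounds apply to every network architecture.

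### 2.2 Variance of the Conditional Score

Set $\mathcal I(z)=I(q(\cdot|z))$, which is $\sum_i\sigma_i(z)^{-2}$ for a diagonal Gaussian. Define
$$\mathcal V(q)=\mathbb E\,\mathcal I(z),\qquad \mathcal V_\infty(q)=\operatorname{ess\,sup}_z\mathcal I(z).$$
Both depend on the representation of $q$ and not only on its marginal. They coincide for constant $\sigma$, and a floor $\sigma\ge\sigma_{\min}$ gives $\mathcal V_\infty\le d/\sigma_{\min}^2$.

The quantity $\mathcal V$ is the noise level of KSIVI. Suppose $\|\nabla^2\log p\|\le L$. Integration by parts gives $\mathbb E\|f\|^2=\mathcal V+\mathbb E_q[\|s_p\|^2+2\nabla\cdot s_p]$, and conditioning on $x$ gives $\mathbb E\|f\|^2\le\mathcal V+D_F$. If $k(x,x)=1$, the average $\hat f$ of $N$ independent copies of $k(\cdot,x)f$ therefore satisfies
$$\mathcal V-2Ld-D_F\ \le\ N\,\mathbb E\|\hat f-f^*\|_{\mathcal H}^2\ \le\ \mathcal V+D_F .$$

## 3 Semi-implicit Distributions with Exponential Variance

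In this section, we describe a simple layer that nearly attains the optimal trade-off, and then bound the gradient variance of KSIVI with this layer.

### 3.1 An Explicit Mixing Distribution

Let $T$ be exponential with mean $2/\Lambda$. Then $\sqrt T\xi$ has characteristic function $(1+\|\omega\|^2/\Lambda)^{-1}$, which gives the classical Laplace deconvolution formula
$$p=\mathbb E\,P_T\big[p-\Delta p/\Lambda\big].\tag{1}$$
The mixing density in (1) is signed. Its negative part lies where $\Delta p/p>\Lambda$. Writing $p=e^{-U}$, we have $\Delta p/p=\|\nabla U\|^2-\Delta U$. Each term can be of order $Ld$, but under $p$ their difference is only of order $L\sqrt d$. Hence the negative part can be discarded once $\Lambda\gg L\sqrt d$.

**Theorem 3.1.** *Suppose $U\in C^2$ and $\|\nabla^2U\|\le L$. For $0<\varepsilon\le1/10$ and a sufficiently large $C$, set*
$$\Lambda=CL\Big(\sqrt{d\log(d/\varepsilon)}+\log(d/\varepsilon)\Big),\qquad \tau=\frac{\varepsilon^2}{2Ld}.$$
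*Let $\mu$ have density proportional to $(p-\Delta p/\Lambda)_+$, with $\mu,T,\xi$ independent. Then the law $q$ of $\mu+\sqrt{\tau+T}\,\xi$ satisfies*
$$\mathrm{KL}(q\|p)\le\varepsilon^2,\qquad D_F(q\|p)\le L\varepsilon^2,\qquad \mathcal V(q)\lesssim d\Lambda\log(d/\varepsilon).$$

The proof is in Appendix A.1. In particular, $\mathrm{KSD}^2\le B^2L\varepsilon^2$ for every kernel bounded by $B^2$.

### 3.2 Variance of Gradient Estimators

To use this layer in KSIVI, one draws $\sigma^2=\tau+T$ afresh for each sample and trains only the mean $\mu(z;\phi)$. The gradient variance is then controlled by $\mathcal V$, however small the floor $\tau$ is.

**Proposition 3.2.** *Let $x=\mu(z;\phi)+\sigma\xi$, where $\sigma$ is independent of $(z,\xi)$ and its law does not depend on $\phi$. Suppose $\|\nabla^2U\|\le L$, $\max\{|k|,\|\nabla_1k\|\}\le B^2$, $\|\nabla_\phi\mu\|\le G(1+\|z\|)$, $\mathbb E\|z\|^4\lesssim d_z^2$ and $\mathbb E_q\|s_p\|^4\le m_p^2$. Then the average $\hat g$ of $\nabla_\phi[k(x,x')\langle f,f'\rangle]$ over all pairs from two independent batches of size $N$ satisfies*
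$$\mathrm{Var}(\hat g)\lesssim B^4G^2d_z\,(m_p+\mathcal V+L^2)(m_p+\mathcal V)/N .$$

## 4 Theoretical Results

We now optimize over all representations, for the class of targets considered by Yu et al. (2026).

**Assumption 4.1.** The density $p=e^{-U}$ has $U\in C^3(\mathbb R^d)$, $\|\nabla^2U\|\le L$ and $\|\nabla^3U\|\le M$. We write $\kappa=M/L^{3/2}$ and take $\kappa\ge1$.

Define
$$V^*(\varepsilon)=\sup_p\ \inf\{\mathcal V(q):\mathrm{KL}(q\|p)\le\varepsilon^2\},$$
where $p$ ranges over the densities satisfying Assumption 4.1. Define $V_\infty^*(\varepsilon)$ likewise with $\mathcal V_\infty$. Throughout, $d_0$ is a sufficiently large universal constant.

### 4.1 Latent-Dependent Variance

**Theorem 4.1.** *Every density satisfying Assumption 4.1 is exactly a mixture of isotropic Gaussians with*
$$\mathcal V\lesssim Ld^2\log(2+\kappa).$$
*For $d\ge d_0$, there is such a density for which every exact Gaussian mixture representation, with arbitrary covariance matrices, has $\mathcal V\gtrsim Ld^2$.*

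The main result covers the whole range between constant error and exactness.

**Theorem 4.2.** *Let $d\ge d_0$, $0\le\varepsilon\le1/10$ and $\ell=\min\{d,\log(1/\varepsilon)\}$. Then*
$$\frac{Ld^{3/2}\sqrt\ell}{\log^{3/2}d}\ \lesssim\ V^*(\varepsilon)\ \lesssim\ Ld^{3/2}\sqrt\ell\,\log^{3/2}(\kappa d).$$

**Sketch of Proof.** For the upper bound, we patch together quadratic Taylor approximations of $U$ at dyadic scales. After a slight reweighting, the difference between consecutive scales is a *nonnegative* Gaussian mixture. Summing the differences gives an exact representation. Replacing its coarse scales by the exponential layer of Section 3 gives the stated bound.

For the lower bound, we perturb a Gaussian log-density by a random wave $\Psi$ made of $2^d$ trigonometric products. The wave has high total frequency but small derivatives in each direction. We show that, simultaneously under every conditional layer of small Fisher information, $\Psi$ behaves like a standard normal variable down to exponentially small probabilities. Mixtures inherit this property. The target does not have it, because the perturbation depletes the lower tail of $\Psi$. ∎

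Complete proofs are in Appendices A.2 and A.3.

### 4.2 Constant Variance and Variance Floors

**Theorem 4.3.** *Let $d\ge d_0$, $0<\varepsilon\le1/10$ and $\Gamma=Ld\min\{\sqrt d/\varepsilon,(\kappa d/\varepsilon)^{2/3}\}$. Then*
$$\frac{\Gamma}{\sqrt{\log d}\,\log(d/\varepsilon)}\ \lesssim\ V^*_\infty(\varepsilon)\ \lesssim\ \Gamma .$$
*A constant isotropic $\sigma$ attains the upper bound.*

The proof is in Appendix A.4. Comparing Theorems 4.2 and 4.3 shows that letting $\sigma$ vary improves the dependence on $1/\varepsilon$ from polynomial to at most $\sqrt{\log(1/\varepsilon)}$.

The floor $\sigma\ge L^{-1/2}$ forces $\mathcal V_\infty\le Ld$. In high dimension it therefore leaves a constant error on some targets, whatever the network. One may lower the floor by enlarging $L$ in the assumptions of Yu et al. (2026). Theorem 4.3 says how far one must go: $\sigma_{\min}^{-2}$ has to be of order $\Gamma/d$, up to logarithms.

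## 5 Related Works

The closest approximation theory for SIVI is that of Plummer (2025). It proves universality and rates in the network width, and gives a one-dimensional obstruction involving a variance floor. It does not quantify the variance of the conditional score. Huix et al. (2024) and Ma et al. (2024) study how many components are needed when the target is assumed to be a Gaussian mixture.

For smooth densities, Kruijer et al. (2010) and Shen et al. (2013) obtain errors polynomial in a constant $\sigma$, with the dimension fixed. They correct the mixing density and then repair its negative part, and we borrow this idea. Our results add sharp dimension dependence, exact representations, and lower bounds against all mixing distributions. Formula (1) is standard in deconvolution (Stefanski and Carroll, 1990). What we use is that its mixing density is almost nonnegative already at $\Lambda\approx L\sqrt d$. Nguyen and Nguyen (2026) study the non-uniqueness of location-scale representations, which is the freedom we optimize over.

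Related scales occur in sampling. The proximal sampler of Lee et al. (2021) uses steps of order $1/(Ld)$ with exact rejection sampling, and Fan et al. (2023) reach nearly $1/(L\sqrt d)$ with approximate rejection sampling. These methods correct a Gaussian proposal by rejection and do not express the target as a Gaussian mixture. We use the same Gaussian localization in Appendix A.4.

Our hard targets are inspired by the cosine-perturbed Gaussian of Chewi et al. (2021). That perturbation is a sum over coordinates, and its third derivative grows with $d$ at the frequency needed here. The random wave avoids this. The Gaussian estimate in our lattice argument comes from work on the smoothing parameter (Chung et al., 2013).

## 6 Extensions

### 6.1 Richer Conditional Layers

Call a density *factorized* if it is a product of one-dimensional densities in some orthonormal basis. This includes every nondegenerate Gaussian, as well as products of Laplace, logistic or Student laws.

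**Theorem 6.1.** *The lower bound of Theorem 4.2 holds when $q(\cdot|z)$ may be any factorized density, with basis and marginals depending on $z$. It also holds when the constraint is relaxed to $\mathrm{TV}(q,p)\le\varepsilon$.*

This is the form proved in Appendix A.3. Isotropic Gaussian layers are thus minimax optimal in this larger class, up to logarithms.

### 6.2 Hierarchical KSIVI

The output of a hierarchical semi-implicit model is itself semi-implicit, with $z$ the input of the last layer. Hierarchical KSIVI (Yu et al., 2026) uses the score of that layer in its final objective term. Our lower bounds therefore hold at every depth.

## 7 Conclusion

We determined, up to logarithmic factors, the least conditional-score variance of an accurate semi-implicit approximation. It is of order $d^{3/2}$ at constant accuracy and rises to $d^2$ for exact representation. An exponentially distributed conditional variance avoids the polynomial cost in $1/\varepsilon$ of a constant one.

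These are results about representations. They do not bound the network size or show that training finds the representations, and we have run no experiments. The lower bounds concern KL and total variation, and a smooth kernel may assign small KSD to distributions that are far apart in these senses. The logarithmic gaps and the regime $M<L^{3/2}$ remain open.

## Appendix A Proofs

By rescaling $x$, we take $L=1$ and $M=\kappa$. Write $H=\nabla^2U$ and $W=\Delta p/p$, so that $\|\nabla U\|^2\le W+d$. A term $P_t\nu$ of a mixture contributes $d|\nu|/t$ to $\mathcal V$. If $q\propto\sum_ie_i$ with $e_i\ge0$ and $\sum_i|e_i|\ge1$, convexity gives
$$D(q\|p)\le\sum_i|e_i|\,D\big(e_i/|e_i|\,\big\|\,p\big),\qquad D\in\{\mathrm{KL},D_F\}.\tag{2}$$

### A.1 Proofs in Section 3

In the next two lemmas, assume $\min\{\Lambda^2/d,\Lambda\}\ge12$ and put $\beta=\exp(-\min\{\Lambda^2/d,\Lambda\}/12)$.

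**Lemma A.1.** *We have $\Delta p\in L^1$ and $\mathbb E_p[(W/\Lambda)^2\mathbf 1_{W>\Lambda}]\le\beta$.*

*Proof.* For $0\le\theta\le1/2$, the map $x\mapsto x-\theta\nabla U(x)$ is a diffeomorphism. Moreover,
$$U(x-\theta\nabla U)\le U-(\theta-\theta^2/2)\|\nabla U\|^2,\qquad \log\det(I-\theta H)\ge-\theta\Delta U-\theta^2d .$$
Changing variables in $\int p=1$ yields
$$1\ge\mathbb E_p\exp\big(\theta W-\tfrac{\theta^2}2\|\nabla U\|^2-\theta^2d\big)\ge\mathbb E_p\exp\big((\theta-\tfrac{\theta^2}2)W-\tfrac32\theta^2d\big).$$
Since $u=\theta-\theta^2/2\ge3\theta/4$, we obtain $\mathbb E_pe^{uW}\le e^{3u^2d}$ for $0\le u\le3/8$. As $W\ge-d$, this gives $\Delta p\in L^1$, which justifies (1) by Fourier transform.

Take $u=\min\{\Lambda/d,1\}/6$. Then $u\Lambda\ge2$, so $(W/\Lambda)^2\le e^{u(W-\Lambda)}$ on $\{W>\Lambda\}$. The required expectation is at most $e^{3u^2d-u\Lambda}\le e^{-u\Lambda/2}=\beta$. ∎

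**Lemma A.2.** *Let $0\le w\le(W/\Lambda)\mathbf 1_{W>\Lambda}$, and let $S\ge\tau$ be random with $\mathbb ES\le1$. Then $e=\mathbb E\,P_S[wp]$ satisfies*
$$|e|\,\mathrm{KL}(e/|e|\,\|\,p)\lesssim d\sqrt\beta,\qquad |e|\,D_F(e/|e|\,\|\,p)\le3\beta(d/\tau+\Lambda+2d).$$

*Proof.* By Lemma A.1, $|e|\le\beta$, $\mathbb E_pw^2\le\beta$ and $\mathbb E_p[w\|\nabla U\|^2]\le(\Lambda+d)\beta$.

Translating a density $\nu$ by $h$ changes $\mathrm{KL}(\nu\|p)$ by $\mathbb E_\nu[U(x+h)-U(x)]\le h\cdot\mathbb E_\nu\nabla U+\|h\|^2/2$. Averaging over Gaussian $h$ and using convexity,
$$\mathrm{KL}(P_t\nu\|p)\le\mathrm{KL}(\nu\|p)+td/2.\tag{3}$$
The first quantity in the lemma is thus at most $\mathbb E_p[w\log w]+|e|\log(1/|e|)+|e|d/2\lesssim d\sqrt\beta$.

By convexity, the second is at most $\int w(m)p(m)\,\mathbb E\|\xi/\sqrt S-\nabla U(m+\sqrt S\xi)\|^2\,dm$. The inner expectation is at most $3(d/\tau+\|\nabla U(m)\|^2+d)$. ∎

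**Proof of Theorem 3.1.** Let $\rho_\pm=(1-W/\Lambda)_\pm\,p$. By (1),
$$\mathbb E\,P_{\tau+T}\rho_+=P_\tau p+\mathbb E\,P_{\tau+T}\rho_-,\tag{4}$$
and $q$ is proportional to this measure. By (3), $\mathrm{KL}(P_\tau p\|p)\le\tau d/2$. The score of $P_\tau p$ at $x$ is $\mathbb E[s_p(X)\mid X+\sqrt\tau\xi=x]$ with $X\sim p$, so $D_F(P_\tau p\|p)\le\tau d=\varepsilon^2/2$.

Lemma A.2 applies to the last term of (4), with $\beta\le(\varepsilon/d)^{C/12}$. For large $C$, (2) gives both error bounds. Finally, splitting the expectation at $T=2/\Lambda$,
$$\mathbb E(\tau+T)^{-1}\lesssim\Lambda\log\big(2+1/(\Lambda\tau)\big),\tag{5}$$
which bounds $\mathcal V$. ∎

**Proof of Proposition 3.2.** The gradient of one pair has norm at most $B^2G(1+\|z\|)(\|f\|+L)\|f'\|$, plus the same expression with the two draws exchanged. Cauchy–Schwarz and independence give $\mathbb E[(1+\|z\|)^2\|f\|^2]\lesssim d_z(m_p+\mathcal V)$. Also $\mathbb E\|f'\|^2\lesssim m_p+\mathcal V$. These bound the second moment of one pair. Each of the $N^2$ pairs is correlated with at most $2N$ pairs, which gives the factor $1/N$. ∎

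### A.2 Upper Bounds in Section 4.1

Let $U_y$ be the quadratic Taylor polynomial of $U$ at $y$, and let $\gamma_t$ be the density of $\mathcal N(0,tI)$. Define
$$q_t(x)=\int e^{-U_y(x)}\gamma_t(x-y)\,dy .$$
For $\tau<1$ and $m\in\mathbb R^d$, let $y_0$ maximize the strictly concave function $U(x)-\|x-m\|^2/(2\tau)$, and let $u_0$ be the maximum. Thus $m=y_0-\tau\nabla U(y_0)$. Set
$$\bar\rho_\tau(m)=e^{-u_0}\det(I-\tau H(y_0))^{-1/2},\qquad \eta(\tau)=C_1\tau d\min\{1,\kappa\sqrt{\tau d}\}.$$

**Lemma A.3.** *There are $C_1,c_1$ such that the following holds for $\tau\le c_1/d$ and $t\in\{2\tau,4\tau\}$. We have $\eta(\tau)\le1/10$ and $q_t=P_\tau\rho_{t,\tau}$, where pointwise*
$$|\rho_{t,\tau}/\bar\rho_\tau-1|\le\eta(\tau),\qquad |q_t/p-1|\le\eta(\tau).$$

*Proof.* We may assume $\tau\le1/30$. For a quadratic polynomial $Q$ with $0\prec\nabla^2Q\prec I/\tau$, a Gaussian integral shows that $e^{-Q}=P_\tau[\mathcal DQ]$, where
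$$\mathcal DQ(m)=\det(I-\tau\nabla^2Q)^{-1/2}\exp\Big(-\max_x\Big[Q(x)-\frac{\|x-m\|^2}{2\tau}\Big]\Big).$$
Take $Q_y=U_y-\log\gamma_t(\cdot-y)$ and $\rho_{t,\tau}=\int\mathcal DQ_y\,dy$.

Fix $m$. Write $y=y_0+h$, $x=y_0+v$ and $J=I/\tau-H(y_0)$. Then
$$U_{y_0}(x)-\frac{\|x-m\|^2}{2\tau}=u_0-\tfrac12v^\top Jv .$$
For $0\prec\alpha I\prec J$,
$$\max_v\big[\tfrac\alpha2\|v-h\|^2-\tfrac12v^\top Jv\big]=\tfrac12h^\top(\alpha^{-1}I-J^{-1})^{-1}h.\tag{6}$$
If $U_y$ were replaced by $U_{y_0}$ in $Q_y$, then (6) with $\alpha=1/t$ would give exactly $\mathcal DQ_y(m)=\bar\rho_\tau(m)\,\mathcal N(h;0,tI-J^{-1})$.

We bound the effect of this replacement. Let $\omega=\min\{2,\kappa\|h\|\}$. At $y$, the quadratic $U_y-U_{y_0}$ has value, gradient and Hessian bounded by $\omega\|h\|^2/2$, $\omega\|h\|$ and $\omega$. Hence
$$|U_y(x)-U_{y_0}(x)|\le\omega(\|h\|^2+\|v-h\|^2).$$
The second term amounts to changing $\alpha=1/t$ by at most $2\omega$. In this range $0\prec\alpha I\preceq\frac23J$, so the $\alpha$-derivative of (6) is at most $\frac92\|h\|^2$. The maximum therefore changes by at most $10\omega\|h\|^2$.

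The two matrices $I-\tau\nabla^2Q$ are at least $I/3$ and differ by at most $\tau\omega$ in norm. Their log-determinants differ by at most $3\tau d\omega$. Consequently
$$\rho_{t,\tau}(m)/\bar\rho_\tau(m)=\mathbb E\,e^{r(h)},\qquad |r(h)|\le10\omega(\|h\|^2+\tau d),$$
where $h$ is a centered Gaussian with covariance at most $4\tau I$. For small $c_1$ we have $\mathbb Ee^{2|r|}\lesssim1$, and so
$$|\mathbb Ee^r-1|\le(\mathbb Er^2)^{1/2}(\mathbb Ee^{2|r|})^{1/2}\lesssim\tau d\min\{1,\kappa\sqrt{\tau d}\}.$$
The same estimate applies to $q_t(x)/p(x)=\mathbb E\exp(U(x)-U_{x+h}(x))$, where $h\sim\gamma_t$ and the exponent has modulus at most $\omega\|h\|^2/2$. Finally, decrease $c_1$ so that $\eta\le1/10$. ∎

**Proof of the upper bound in Theorem 4.1.** Fix $\tau\le c_1/d$. Let $\tau_j=2^{-j}\tau$, $\eta_j=\eta(\tau_j)$ and $a_j=1-2\eta_j$. For $j\ge1$,
$$a_jq_{2\tau_j}-a_{j-1}q_{2\tau_{j-1}}=P_{\tau_j}\nu_j,\qquad \nu_j=a_j\rho_{2\tau_j,\tau_j}-a_{j-1}\rho_{4\tau_j,\tau_j}.$$
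Since $\eta_{j-1}\ge2\eta_j$, Lemma A.3 gives $\nu_j\ge(a_j-a_{j-1}-2\eta_j)\bar\rho_{\tau_j}\ge0$. It also gives $(1-3\eta_j)p\le a_jq_{2\tau_j}\le p$. Therefore $|\nu_j|\le3\eta_{j-1}$, and with $\nu_0=a_0\rho_{2\tau,\tau}$,
$$p=P_\tau\nu_0+\sum_{j\ge1}P_{\tau_j}\nu_j,\qquad \sum_{j\ge1}\frac{d|\nu_j|}{\tau_j}\lesssim d^2\sum_{j\ge0}\min\{1,\kappa\sqrt{\tau_jd}\}.\tag{7}$$
Taking $\tau=c_1/d$ gives $\mathcal V\lesssim d^2\log(2+\kappa)$. ∎

**Proof of the upper bound in Theorem 4.2.** Set $\tau=c_2(\kappa d)^{-2}$ with $c_2$ small, and then $\Lambda=C\sqrt{d\log(\kappa d/\varepsilon)}$ with $C$ large. If $\Lambda>d$, which includes $\varepsilon=0$, then $d\lesssim\ell\log(\kappa d)$ and Theorem 4.1 suffices. So assume $\Lambda\le d$.

Fix $m$ with $W(m)\le\Lambda$, and let $g=\|\nabla U(m)\|\le\sqrt{2d}$. Smoothness gives
$$u_0\le U(m)+\frac{\tau g^2}{2(1-\tau)},\qquad\|y_0-m\|\le2\tau g .$$
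Also, $-\frac12\log\det(I-\tau H(y_0))\ge\frac\tau2\Delta U(y_0)\ge\frac\tau2\Delta U(m)-\tau^2\kappa dg$. Hence
$$\log\frac{\bar\rho_\tau(m)}{p(m)}\ge-\frac\tau2W(m)-\tau^2(g^2+\kappa dg)\ge-\frac{\tau\Lambda}2-4c_2\tau .$$
We have $\nu_0\ge(1-3\eta_0)\bar\rho_\tau$ and $\eta_0\le C_1\sqrt{c_2}\,\tau\sqrt d$. Since $\Lambda\ge\sqrt d$, for small $c_2$ it follows that
$$\nu':=\nu_0-(1-\tau\Lambda)\,p\,\mathbf 1_{W\le\Lambda}\ge0,\qquad|\nu'|\le\tau\Lambda+\beta .$$

Let $q$ be proportional to
$$(1-\tau\Lambda)\,\mathbb E\,P_{\tau+T}\rho_++P_\tau\nu'+\sum_{j\ge1}P_{\tau_j}\nu_j .$$
By (4) and (7), this measure equals
$$p+(1-\tau\Lambda)\big(\mathbb E\,P_{\tau+T}\rho_-+P_\tau[p\mathbf 1_{W>\Lambda}]\big).$$
By (2) and Lemma A.2, $\mathrm{KL}(q\|p)\lesssim d\sqrt\beta$. For large $C$ we thus have $\mathrm{KL}(q\|p)\le\varepsilon^2$ and $\beta\le\tau$. By (5) and (7), the three parts of $q$ contribute $O(d\Lambda\log(\kappa d))$, $O(d\Lambda)$ and $O(d^{3/2})$ to $\mathcal V$. Since $\Lambda\le d$ forces $\ell=\log(1/\varepsilon)$, we have $\Lambda\lesssim\sqrt{d\ell\log(\kappa d)}$, which completes the proof. ∎

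### A.3 Lower Bounds in Sections 4.1 and 6.1

From now on $d$ is large. Define the random wave
$$\Psi(y)=\Big\langle\mathbf g,\ \bigotimes_{i=1}^d(\cos y_i,\sin y_i)\Big\rangle,\qquad\mathbf g\sim\mathcal N(0,I_{2^d}).$$
It is a centered Gaussian field with covariance $R(y,y')=\prod_i\cos(y_i-y_i')$. Let $\zeta\sim\mathcal N(0,1)$, with distribution function $\Phi$.

**Lemma A.4.** *Fix $F:\mathbb R\to[e^{-d/10},1]$ such that $\log F$ is $d^2$-Lipschitz. With probability at least $0.9$, both of the following hold.*

*(a) $\sup_y\|\nabla^j\Psi(y)\|\le K:=C_2\sqrt{d\log d}$ for $j=0,1,2,3$.*

*(b) For every $b>0$ and every factorized density $\nu$ with $I(\nu)\le I_b:=c_3b^2d^2/\log d$,*
$$0.8\le\frac{\mathbb E_\nu F(\Psi(bx))}{\mathbb EF(\zeta)}\le1.2 .$$

*Proof.* (a) For independent uniform signs $\varsigma_i$, we have $R(y,y')=\mathbb Ee^{i\varsigma\cdot(y-y')}$. For a unit vector $v$, the variable $\partial_v^j\Psi(y)$ therefore has variance $\mathbb E(\varsigma\cdot v)^{2j}\le15$.

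Let $N_j=\sup_{y,v}|\partial_v^j\Psi(y)|$, which equals $\sup_y\|\nabla^j\Psi(y)\|$ because the tensor is symmetric. In each $y_i$, the function $\partial_v^j\Psi$ is a linear combination of $\cos y_i$ and $\sin y_i$, so it is $N_j$-Lipschitz. It is also $3N_j$-Lipschitz in $v$. Thus $N_j$ is at most twice the maximum over a grid of mesh $1/(4d)$ on the torus and a $1/12$-net of the sphere. A union bound over these $e^{O(d\log d)}$ points proves (a) with probability $1-o(1)$.

(b) Let $n=\lceil d/2\rceil$, $r=\sqrt{20\log d}$ and $\delta=50r/\sqrt d$. A *cube* is the uniform law on $y+V[0,\delta]^n$, where $V\in\mathbb R^{d\times n}$ has orthonormal columns.

**Step 1: the field decorrelates on a cube.** Let $w,w'$ be independent draws from a cube. Since $|\cos\theta|\le e^{-\theta^2/2}$ on $[-\pi/2,\pi/2]$, the event $|R(w,w')|>d^{-10}$ forces $w-w'$ to lie within $r$ of a point $\pi\mathbf j$ with $\mathbf j\in\mathbb Z^d$.

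Such a point satisfies $\|\pi\mathbf j\|\le51r$. Hence $\|\mathbf j\|_1\le\|\mathbf j\|^2=O(\log d)$, and there are $e^{O(\log^2d)}$ candidates. Given $w'$, comparing $n$-dimensional volumes bounds the probability for each candidate by $(\sqrt{2\pi e/n}\,r/\delta)^n\le e^{-d}$. Thus
$$\mathbb P\big(|R(w,w')|>d^{-10}\big)\le e^{-d/2}.$$

**Step 2: concentration over all cubes.** For a fixed cube, let $Z(\mathbf g)=\mathbb E_wF(\Psi(w))\ge e^{-d/10}$. For almost every $\mathbf g$,
$$\|\nabla Z\|^2=\mathbb E_{w,w'}\big[F'(\Psi(w))F'(\Psi(w'))R(w,w')\big]\le d^4\big(d^{-10}Z^2+e^{-d/2}\big)\le2d^{-6}Z^2 .$$
So $\log Z$ is $\sqrt2d^{-3}$-Lipschitz. Gaussian concentration gives
$$0\le\log\mathbb EZ-\mathbb E\log Z\le d^{-6},\qquad\mathbb P\big(|\log Z-\mathbb E\log Z|>1/d\big)\le2e^{-d^4/4},$$
and $\mathbb EZ=\mathbb EF(\zeta)$.

Discretizing $(y,V)$ gives $e^{O(d^2\log d)}$ cubes that approximate every cube pointwise within $d^{-4}$, modulo $2\pi\mathbb Z^d$. On event (a), this approximation changes $\log Z$ by at most $Kd^{-2}$. By a union bound, with probability $1-o(1)$ every cube has $Z=(1+o(1))\mathbb EF(\zeta)$.

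**Step 3: decomposition into cubes.** Let $\varphi$ be a density on $\mathbb R$, and let $\varphi_\delta$ equal its minimum on each cell of a grid of mesh $\delta$. Then
$$\int(\varphi-\varphi_\delta)\le\delta\int|\varphi'|\le\delta\sqrt{I(\varphi)} .$$
A draw from $\varphi$ can therefore be generated as a uniform point of a random cell, except with probability at most $\delta\sqrt{I(\varphi)}$.

Apply this independently to the coordinates of $bx$, in the basis in which $\nu$ factorizes. The average failure probability is at most $(\delta/b)\sqrt{I(\nu)/d}$, which is at most $1/4$ for small $c_3$. By Hoeffding's inequality, at least $n$ coordinates succeed, except with probability $e^{-d/8}$. Conditioning on everything but the positions of the first $n$ successful coordinates within their cells leaves a cube. Since $e^{-d/8}=o(\mathbb EF(\zeta))$, Step 2 gives (b). ∎

Let $\gamma=\mathcal N(0,2I)$. For $a,b>0$ with $ab^2K\le1/4$ and $ab^3K\le\kappa$, define
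$$p_{a,b}(x)=\gamma(x)\,e^{a\Psi(bx)}/Z_{a,b}.$$
On event (a), this density satisfies Assumption 4.1, and its potential has Hessian between $I/4$ and $3I/4$. Integrating each coordinate gives
$$\mathbb E\,\Psi\big(b(\mu+\sigma\odot\xi)\big)=e^{-b^2\|\sigma\|^2/2}\,\Psi(b\mu).\tag{8}$$
In particular, Jensen's inequality gives $Z_{a,b}\ge\exp(-aKe^{-b^2d})$.

**Proof of Theorem 6.1 and of the lower bound in Theorem 4.2.** Take
$$\lambda=\sqrt{\ell/50},\qquad a=8/\lambda\le38,\qquad b^2=\frac1{4aK}\le1,\qquad A=\{x:\Psi(bx)\le-\lambda\}.$$
The standard bound $\Phi(-\lambda)\ge\frac14e^{-\lambda^2}$ shows that $e^{-d/10}=o(\Phi(-\lambda))$. Apply Lemma A.4 to
$$F(u)=\max\big\{e^{-d/10},\ \min\{1,e^{-d^2(u+\lambda+1/d)}\}\big\},$$
which lies between $\mathbf 1_{u\le-\lambda-1/d}$ and $\mathbf 1_{u\le-\lambda}+e^{-d/10}$. As $\lambda\le\sqrt d$, we have $\Phi(-\lambda-1/d)=(1-o(1))\Phi(-\lambda)$. So every factorized $\nu$ with $I(\nu)\le I_b$ has $\nu(A)\ge0.7\,\Phi(-\lambda)$.

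By Markov's inequality, $\gamma(A)\le10\Phi(-\lambda)$ with probability at least $0.9$. Fix a wave for which this and Lemma A.4 both hold, and let $p=p_{a,b}$. Since $b^2d\gtrsim d/K$, we have $Z_{a,b}\ge1/2$. Hence
$$p(A)\le2e^{-a\lambda}\gamma(A)\le0.01\,\Phi(-\lambda).$$

Suppose $\mathcal V(q)\le I_b/10$. Then $\mathcal I(z)\le I_b$ with probability at least $0.9$, so $q(A)\ge0.63\,\Phi(-\lambda)$. Using $\ell\ge\log10$,
$$\mathrm{TV}(q,p)\ge0.6\,\Phi(-\lambda)\ge0.15\,e^{-\ell/50}>e^{-\ell}\ge\varepsilon .$$
Pinsker's inequality then gives $\mathrm{KL}(q\|p)>\varepsilon^2$. Finally, $I_b\gtrsim d^{3/2}\sqrt\ell/\log^{3/2}d$. ∎

**Proof of the lower bound in Theorem 4.1.** The Conway–Thompson theorem states that $\mathbb R^d$ contains a self-dual lattice with minimum distance $\gtrsim\sqrt d$ (Milnor and Husemoller, 1973, Chapter II, Theorem 9.5). Rescale it to a lattice $\mathcal L$ with minimum distance 1. Then $2\pi\mathcal L^*$ has minimum distance at least $2cd$. For a function $\varphi$, let $\mathcal A(\varphi)=\det\mathcal L\sum_{x\in\mathcal L}\varphi(x)$.

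For the density $\varphi$ of $\mathcal N(\mu,\Sigma)$, Poisson summation gives
$$|\mathcal A(\varphi)-1|\le\vartheta:=\sum_{0\ne v\in2\pi\mathcal L^*}e^{-v^\top\Sigma v/2}.$$
Let $Y\sim\mathcal N(0,\Sigma^{-1})$, and let $D$ be the open ball of radius $cd$ about the origin. The translates $v+D$ are disjoint, and symmetry gives $\mathbb P(Y\in v+D)\ge e^{-v^\top\Sigma v/2}\mathbb P(Y\in D)$. Hence $(1+\vartheta)\mathbb P(Y\in D)\le1$.

Put $\theta=I(\varphi)/(cd)^2$, so that $\mathbb P(Y\notin D)\le\theta$. Then $\vartheta\le2\theta$ whenever $\theta\le1/2$. Since $\mathcal A(\varphi)\ge0$, we have $\mathcal A(\varphi)\ge1-2\theta$ in all cases. Every Gaussian mixture therefore satisfies
$$\mathcal A(q)\ge1-2\mathcal V(q)/(cd)^2.\tag{9}$$

Let $\chi\ge0$ be a smooth radial bump with a fixed profile, supported in $\|x\|\le1/4$, with $\chi(0)=1$. Let $p\propto\gamma\exp(-c_4\sum_{v\in\mathcal L}\chi(\cdot-v))$, with $c_4$ so small that the perturbation has second and third derivatives at most $1/4$.

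Every translate of $\gamma$ has $\mathcal A=1+O(1/d)$. Because balls of radius $1/2$ about the lattice points are disjoint, the bumps have total $\gamma$-measure at most $(1+o(1))2^{-d}$. Thus $\mathcal A(p)=e^{-c_4}+o(1)$.

A Gaussian mixture density is lower semicontinuous by Fatou's lemma. If $q=p$ almost everywhere, then $q\le p$ everywhere, and (9) gives $\mathcal V(q)\gtrsim d^2$. ∎

### A.4 Proof of Theorem 4.3

**Upper bound.** Let $t\le1/2$, $X\sim p$ and $Y=X+\sqrt t\xi$. The law $p(\cdot|y)$ of $X$ given $Y=y$ is $1/(2t)$-strongly log-concave. Let $x_y$ be its mode and set
$$\varphi_y=\mathcal N\big(x_y,(I/t+H(x_y))^{-1}\big).$$
This covariance lies between $2tI/3$ and $2tI$. At $x_y+v$, the scores of $\varphi_y$ and $p(\cdot|y)$ differ by at most $\min\{2\|v\|,\kappa\|v\|^2/2\}$.

The Bakry–Émery inequality states that $\mathrm{KL}\le D_F/(2\alpha)$ for an $\alpha$-strongly log-concave target. It gives
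$$\mathrm{KL}(\varphi_y\|p(\cdot|y))\lesssim\min\{t^2d,\ \kappa^2t^3d^2\}.$$
By joint convexity, $q=\mathbb E\varphi_Y$ obeys the same bound relative to $p$. Each $\varphi_y$ is $P_{t/2}$ of a Gaussian, so $q$ has a representation with constant $\sigma^2=t/2$. Take $t=c\max\{\varepsilon/\sqrt d,(\varepsilon/(\kappa d))^{2/3}\}$.

**Lower bound.** Let $a=C_3\varepsilon$, with $C_3$ large. If $a>1$, then $\Gamma\lesssim d^{3/2}$ and Theorem 4.2 gives the claim. Otherwise take
$$b^2=\min\Big\{\frac1{4aK},\Big(\frac\kappa{aK}\Big)^{2/3}\Big\}\ge\frac{a^{-2/3}}{4K},$$
and write $\psi(x)=\Psi(bx)$ and $p=p_{a,b}$.

Apply Lemma A.4 to $F(u)=(1+\min\{u^2,K^2\})/(1+K^2)$. It gives $\mathbb E_\nu\psi^2\in[1/2,2]$ for every factorized $\nu$ with $I(\nu)\le I_b$, including $\nu=\gamma$. By Markov's inequality we can also arrange $\mathbb E_\gamma e^{2|\psi|}\lesssim1$.

By (8), $|\mathbb E_\gamma\psi|\le Ke^{-b^2d}=o(a)$, uniformly in $a\le1$. Hence $1/2\le Z_{a,b}\lesssim1$ and $\mathbb E_p\psi^2\lesssim1$. Moreover,
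$$\mathbb E_\gamma[\psi(e^{a\psi}-1)]\ge a\,\mathbb E_\gamma[\psi^2e^{-|\psi|}]\ge a\,\frac{(\mathbb E_\gamma\psi^2)^2}{\mathbb E_\gamma[\psi^2e^{|\psi|}]}\gtrsim a .$$
Thus $\mathbb E_p\psi\gtrsim a$.

Now suppose $\mathcal V_\infty(q)\le\min\{c_3,\frac14\}\,b^2d^2/\log(d/\varepsilon)$. Then $\mathbb E_q\psi^2\le2$. Since $\|\sigma(z)\|^2\ge d^2/\mathcal I(z)$, identity (8) gives $|\mathbb E_q\psi|\le K(\varepsilon/d)^2=o(a)$. By Cauchy–Schwarz,
$$a\lesssim\int\psi\,(p-q)\le\|\sqrt p-\sqrt q\|_{L^2}\big(2\mathbb E_p\psi^2+2\mathbb E_q\psi^2\big)^{1/2}\lesssim\sqrt{\mathrm{KL}(q\|p)} .$$
These constants do not depend on $C_3$, so $\mathrm{KL}(q\|p)>\varepsilon^2$ once $C_3$ is large. Finally, $b^2d^2\gtrsim\Gamma/\sqrt{\log d}$. ∎
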